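# A Short Proof of the Bandwidth-Limited Secrecy Capacity of Distributed Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file is stored on $n$ nodes so that any $k$ of them can recover it, and a failed node is rebuilt from equal downloads from $d$ others. A passive eavesdropper sees everything received by $\ell<k$ nodes. Pawar, El Rouayheb and Ramchandran determined the secrecy capacity for $d=n-1$ when repair bandwidth is limited and storage is not. Shah, Rashmi and Kumar extended the result to all $k\le d\le n-1$. We give a simpler, self-contained proof for all these $d$. The code is Shamir's ramp scheme with polynomials in place of scalars. It works over any finite field with at least $n$ elements, and smaller alphabets are handled by grouping symbols. Repair and reconstruction each take one interpolation, and secrecy takes one polynomial division. The converse is the known cut argument in a shortened form.

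## I. Introduction

A storage system that runs for a long time must replace the nodes it loses. Each replacement downloads data from the survivors, so repair consumes bandwidth and may expose the file to anyone watching the new node. Dimakis et al. [3] studied the first cost. Pawar, El Rouayheb and Ramchandran [1], [2] studied the second, and asked how large a file can be kept perfectly secret from an observer of $\ell$ nodes.

A small example shows our approach. Let $S\in\mathbb F_3$ be the file and let $K_1,K_2$ be independent uniform keys. Node $t\in\{0,1,2\}$ stores the polynomial
$$(K_1-St^2)+(K_2+St)\,x .$$
One node holds two uniform symbols and learns nothing. Two nodes recover $S$ from their coefficients of $x$. The polynomials of nodes $t$ and $u$ agree at $x=t+u$, where both equal $K_1+K_2(t+u)+Stu$. A lost polynomial can therefore be interpolated from one symbol per survivor, and these symbols reveal only what the lost node held.

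The main theorem of [1] gives the secrecy capacity for $d=n-1$ in the *bandwidth-limited regime*, where only the repair download is constrained. We know of two proofs that this capacity can be achieved.

- The proof in [1] concatenates a nested MDS code of length $\binom n2$ with the complete-graph code of [5]. It counts the distinct symbols held by $k$ nodes and by $\ell$ nodes, and then invokes the wiretap theorem of [4].
- The proof of Shah, Rashmi and Kumar [6] covers every $d$. It uses the product-matrix code [7], which is built on a symmetric matrix with a zero block and is decoded in two stages. Secrecy takes three steps: decoding the keys given the file, finding $\binom\ell2$ independent relations among the observed symbols, and an entropy calculation.

Both proofs have to measure how much the contents of different nodes overlap. Ours avoids this. We take the ramp version [9] of Shamir's scheme [8] over the ring $\mathbb F[x]$, with evaluation points $tx-t^2$. Reconstruction and secrecy then hold for the same reasons as in Shamir's scheme, and repair follows from one identity. The terms of the capacity formula are just the lengths of the coefficients that carry the file. There is no concatenation, rank computation or appeal to a coding theorem.

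The capacity results are due to [1] and [6], and our converse uses the cut of [1]–[3]. Our contribution is the code and its analysis, which we have not found in the literature. Several ingredients have precedents. Repair from a value shared by two nodes is the mechanism of [5], [7], and goes back to key predistribution [10], [11]. Wang and Zhang [12] store restrictions of a bivariate polynomial to axis-parallel lines for cooperative repair, and such codes are used for secret sharing in [13]. Tassa and Dyn [14] use lines in general position for hierarchical secret sharing.

Section II sets up the model and Section III states the theorems. Section IV motivates the code through two special cases. Sections V and VI contain the proofs, and Section VII concludes.

## II. Model

We use the model of [1]. Throughout, $0\le\ell<k\le d\le n-1$. A symbol is an element of $\mathbb F_q$, and entropies are in base $q$.

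### A. Distributed Storage System

A source encodes a uniformly distributed file $S$, possibly with private randomness, onto nodes $v_1,\dots,v_n$ and then leaves. Each node holds at most $\alpha$ symbols. Nodes fail one at a time. A replacement contacts any $d$ active nodes, called helpers, and receives at most $\beta$ symbols from each. The repair bandwidth is $\gamma=d\beta$. The replacement need not store what the failed node stored. At any time, a data collector may read any $k$ active nodes.

### B. Information Flow

Write $D_v$ for everything that node $v$ receives, from the source or from its helpers, and $C_v$ for its content. The content $C_v$ is a function of $D_v$, and each message that $v$ sends is a function of $C_v$. These functions may depend on the history of failures and helper choices, which is public and independent of the data. A scheme must work for every history.

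### C. Eavesdropper Model

The eavesdropper, Eve, knows the scheme. She picks at most $\ell$ nodes, initial or replacement, and learns $D_v$ for each of them. These nodes need not be active at the same time. She alters nothing.

## III. Problem Statement and Results

### A. Secrecy Capacity

For every set $B$ of $k$ simultaneously active nodes and every set $E$ of at most $\ell$ nodes, we require
$$H(S\mid C_B)=0,\qquad H(S\mid D_E)=H(S). \tag{1}$$

The statements in [1] leave the alphabet implicit. The construction there takes $\beta$ to be an integer and needs a field that supports its MDS codes. We make the convention explicit by allowing block coding. A scheme of block length $N$ stores at most $N\alpha$ symbols per node, sends at most $N\beta$ symbols per helper, and has rate $H(S)/N$.

The secrecy capacity $C_s(\alpha,\gamma)$ is the supremum of the rates of schemes satisfying (1). For a bandwidth budget $\Gamma>0$, put
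$$C_s^{BL}(\Gamma)=\sup_{\gamma\le\Gamma,\ \alpha\ge0}C_s(\alpha,\gamma).$$

### B. Results

**Theorem 1 (Upper bound [1]).** *For all $\alpha$ and $\gamma=d\beta$,*
$$C_s(\alpha,\gamma)\le\sum_{i=\ell+1}^{k}\min\{(d-i+1)\beta,\ \alpha\}.$$

**Theorem 2 (Bandwidth-limited regime; [1] for $d=n-1$, [6] for all $d$).** *For every $\Gamma>0$,*
$$C_s^{BL}(\Gamma)=\sum_{i=\ell+1}^{k}(d-i+1)\frac{\Gamma}{d}, \tag{2}$$
*and storage $\alpha=\Gamma$ suffices. If $\Gamma/d$ is an integer and $q^{\Gamma/d}\ge n$, the capacity is attained with block length $N=1$.*

Each term of (2) is nondecreasing in $d$. The best repair degree is therefore $d=n-1$, where (2) becomes the formula of [1]:
$$C_s^{BL}(\Gamma)=\sum_{i=\ell+1}^{k}(n-i)\frac{\Gamma}{n-1}.$$

## IV. Special Cases

This section is motivation only, and the proofs do not depend on it.

### A. Static Systems

If nodes never fail, the ramp scheme [8], [9] solves the problem. Take $P(y)=f_1+f_2y+\dots+f_ky^{k-1}$, where the first $\ell$ coefficients are random and the others are the file. Each node stores the value of $P$ at its own point $a$. Any $k$ values determine $P$. Any $\ell$ values depend only on the remainder of $P$ modulo the product of the corresponding factors $y-a$. The random coefficients make this remainder uniform.

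### B. Systems Using Naive Repair

A lost value $P(a)$ can be restored by downloading $k$ others, but an eavesdropper on the new node then learns the file. We would like the node at $b$ to send only something that the node at $a$ already knew. There is a natural candidate, because
$$P(a)\equiv P(b)\pmod{a-b}.$$
Over a field this congruence is empty. Over $\mathbb F[x]$, with $a-b$ of degree one, it gives the two nodes a common symbol. Section VI uses this symbol for repair.

## V. Upper Bound on Secrecy Capacity

*Proof of Theorem 1.* Put $w_i=v_i$ for $i\le\ell$, and let $W$ be the contents of these $\ell$ nodes. For $i=\ell+1,\dots,k$ in turn, let $v_i$ fail, and replace it by a node $w_i$ whose helpers include $w_1,\dots,w_{i-1}$. Define $Y_i$ to be the content of $w_i$ if $\alpha\le(d-i+1)\beta$. Otherwise let $Y_i$ be the messages from its other $d-i+1$ helpers.

In either case, $Y_i$ and the contents of $w_1,\dots,w_{i-1}$ determine the content of $w_i$. Hence $W,Y_{\ell+1},\dots,Y_k$ determine the contents of $k$ active nodes, and so determine $S$. By secrecy, $W$ is independent of $S$. Therefore
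$$H(S)=H(S\mid W)\le\sum_{i=\ell+1}^kH(Y_i)\le N\sum_{i=\ell+1}^k\min\{(d-i+1)\beta,\alpha\}.\qquad\blacksquare$$

Since $\beta\le\Gamma/d$ in the bandwidth-limited regime, this also proves the inequality "$\le$" in (2).

## VI. Secrecy Capacity in the Bandwidth-Limited Regime

### A. Example

Take $n=4$, $k=d=3$, $\ell=2$ and $\beta=1$, the running example of [1]. The bound allows one secret symbol $S$. Over $\mathbb F_5$, draw five independent uniform keys and form
$$P(x,y)=(K_1+K_2x+K_3x^2)+(K_4+K_5x)\,y+Sy^2 .$$
Node $t\in\{0,1,2,3\}$ stores the restriction of $P$ to the line $y=tx-t^2$, which has three coefficients.

Three nodes determine $P$, because it is quadratic in $y$. A lost restriction is recovered from the three points where its line meets the other lines.

Suppose Eve observes nodes $0$ and $1$. On both of their lines $y^2=(x-1)y$, so there $P$ agrees with
$$(K_1+K_2x+K_3x^2)+\big((K_4-S)+(K_5+S)x\big)\,y .$$
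The five coefficients of this polynomial are jointly uniform whatever $S$ is, so she learns nothing.

### B. Code Construction

Let $\mathbb F$ be a finite field with at least $n$ elements. Give the initial nodes distinct labels $t\in\mathbb F$, and let each replacement inherit the label of the failed node.

**Encoding.** Form the polynomial
$$P(x,y)=\underbrace{\sum_{i=1}^{\ell}f_i(x)\,y^{i-1}}_{K}\;+\;\underbrace{\sum_{i=\ell+1}^{k}f_i(x)\,y^{i-1}}_{S},\qquad \deg f_i\le d-i .$$
The file is identified with the second sum, so it consists of
$$R=\sum_{i=\ell+1}^k(d-i+1)$$
elements of $\mathbb F$. The key $K$ is independent of $S$ and uniform on the vector space
$$V=\{\text{polynomials of total degree}<d\text{ and degree}<\ell\text{ in }y\}.$$
The source sends node $t$ the polynomial
$$P_t(x)=P(x,\;tx-t^2).$$
Since $P$ has total degree less than $d$, the node stores $d$ elements of $\mathbb F$.

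**Repair.** For any labels $t$ and $u$,
$$P_u(t+u)=P(t+u,\;tu)=P_t(t+u). \tag{3}$$
To repair node $t$, each helper $u$ sends the single element $P_u(t+u)$. By (3), the replacement receives the values of $P_t$ at $d$ distinct points, and it interpolates $P_t$. Thus every node with label $t$ stores $P_t$, and all that it receives is a function of $P_t$.

**Reconstruction.** Regard $P$ as a polynomial in $y$, of degree less than $k$, over the field $\mathbb F(x)$. Any $k$ active nodes hold its values at $k$ distinct points $tx-t^2$. Interpolation gives $P$, and hence $S$.

**Secrecy.** Choose a set $T$ of $\ell$ labels that includes those of Eve's nodes. Her view is a function of $(P_t)_{t\in T}$. Let $\bar S$ be the remainder of $S$ on division, in the variable $y$, by the monic polynomial
$$Z=\prod_{t\in T}(y-tx+t^2).$$
The division repeatedly replaces $y^\ell$ by $y^\ell-Z$, which has total degree at most $\ell$. It therefore never raises the total degree, and so $\bar S\in V$.

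For $t\in T$, the polynomial $Z$ vanishes at $y=tx-t^2$, so
$$P_t(x)=(K+\bar S)(x,\;tx-t^2).$$
Eve's view is thus a function of $K+\bar S$. For every value of $S$, this sum is uniform on $V$. Hence her view is independent of $S$.

*Proof of Theorem 2.* Section V gave the upper bound. For the lower bound, put $\beta=\Gamma/d$ and $b=\lfloor N\beta\rfloor$, with $N$ large enough that $q^b\ge n$. Use the code above with $\mathbb F=\mathbb F_{q^b}$. It satisfies (1), sends $b\le N\beta$ symbols per helper, and stores $db\le N\Gamma$ symbols per node. Its rate is $Rb/N$. This equals $R\beta$ when $N\beta$ is an integer, and tends to $R\beta$ as $N\to\infty$ in every case. Finally, $R\beta$ is the right side of (2). $\blacksquare$

*Remark (relation to the product-matrix code).* The substitution $(x,y)=(t+u,tu)$ turns $P$ into a symmetric polynomial in $t$ and $u$, so (3) is the symmetry that drives repair in [7]. The difference lies in which polynomials are allowed. The code of [7], with a Vandermonde encoding matrix, excludes the monomials $t^iu^j$ with $i,j\ge k$. We instead bound the degree in $y=tu$. These conditions differ in general: for $d\ge k+2$ in odd characteristic we allow $x^2y^{k-1}$, which contains the term $2t^ku^k$. Bounding the degree in one variable is what reduces reconstruction to one interpolation and secrecy to one division.

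## VII. Conclusion

Shamir's ramp scheme achieves the bandwidth-limited secrecy capacity, for every repair degree $k\le d\le n-1$, once its coefficients and evaluation points are polynomials of suitable degrees over a field with at least $n$ elements. Its $i$-th coefficient holds $d-i+1$ field elements, matching the $i$-th term of the upper bound, and the first $\ell$ coefficients are spent on keys. The construction needs $\alpha\ge\gamma$. It does not determine the capacity when storage is smaller than the repair bandwidth.
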